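# Sharp Chebyshev estimates for restarted block Davidson eigensolvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block Davidson iteration approximates the $q$ smallest eigenvalues of a pair $(A,M)$ of symmetric positive definite matrices by expanding a subspace with preconditioned residuals. These subspaces are not Krylov subspaces, so the polynomial analysis of the Lanczos method does not apply.

We assume $\lambda_q<\lambda_{q+1}$ and measure the error by the sum of the errors of the reciprocal Ritz values. Once this sum is below $1/\lambda_q-1/\lambda_{q+1}$, a simple transform of it follows exactly an error curve of the conjugate gradient method, in its flexible form if the preconditioner is applied inexactly. Conversely, every such curve occurs as a limit. For a fixed preconditioner this gives a sharp, non-asymptotic Chebyshev estimate for every block size and every restart length. Its factor does not depend on the block size or on gaps among the wanted eigenvalues. A second estimate, with a non-sharp constant, proves acceleration from every initial subspace whose $q$th Ritz value is below $\lambda_{q+1}$.

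**Key words.** Block Davidson method, preconditioned eigensolver, Rayleigh–Ritz procedure, conjugate gradients, Chebyshev polynomials.

## 1. Introduction

We consider the eigenvalue problem

$$Ax=\lambda Mx,\qquad A,M\in\mathbb R^{n\times n},\tag{1.1}$$

with symmetric positive definite matrices and eigenvalues $\lambda_1\le\dots\le\lambda_n$. The $q$ smallest eigenvalues are wanted. For discretized elliptic operators, exact solves with $A$ are usually too expensive, but a good preconditioner $P\approx A^{-1}$ is available.

Neymeyr and Zhou [15] analyze the limit case $P=A^{-1}$, $q=1$, in which the iteration works with Krylov subspaces of $A^{-1}M$. They present this case as a basis for understanding preconditioned eigensolvers. The question behind it is whether such eigensolvers achieve the Chebyshev factor of preconditioned conjugate gradients (CG), as the experiments of Knyazev [9] suggest. We answer this question for the block Davidson iteration. Exact arithmetic is assumed throughout.

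### 1.1. Restarted block Davidson iterations

Let $P$ be symmetric positive definite, and let $\kappa_P$ be the ratio of the extreme eigenvalues of $PA$. A *cycle of $k$ steps* starts from a subspace $\mathcal X_0$ of dimension at least $q$.

In step $j$, the Rayleigh–Ritz procedure in $\mathcal X_j$ provides the smallest Ritz values $\rho_{j,1}\le\dots\le\rho_{j,q}$ and the Ritz vectors $x_{j,a}$. With $h_{j,a}=P(Ax_{j,a}-\rho_{j,a}Mx_{j,a})$, the next subspace satisfies

$$\mathcal X_{j+1}\supseteq\mathcal X_j+\operatorname{span}\{z_{j,1},\dots,z_{j,q}\},\qquad \|z_{j,a}-h_{j,a}\|_{P^{-1}}\le\eta_j\|h_{j,a}\|_{P^{-1}},\tag{1.2}$$

where $0\le\eta_j<1$ and $\|z\|_C^2=z^TCz$. A *restart* begins a new cycle from any subspace containing $x_{k,1},\dots,x_{k,q}$.

For $\eta_j=0$ this is the generalized block Davidson method with a fixed preconditioner [3, 4, 10]. Positive tolerances allow inner iterations and preconditioners that change with $j$ and $a$. The inclusion in (1.2) allows additional vectors, for instance from a larger block.

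### 1.2. Reduction to the standard eigenvalue problem

We substitute

$$H=A^{-1/2}MA^{-1/2},\qquad B=A^{1/2}PA^{1/2},\qquad \mathcal V_j=A^{1/2}\mathcal X_j,$$

and scale $P$ so that $I\preceq B\preceq\kappa_PI$. The matrix $H$ has the eigenvalues $\mu_\nu=1/\lambda_\nu$ and orthonormal eigenvectors $u_\nu$. Its largest Ritz values in $\mathcal V_j$ are $\theta_{j,a}=1/\rho_{j,a}$. We collect them in the diagonal matrix $\Theta_j$, and we collect orthonormal Ritz vectors in $Y_j\in\mathbb R^{n\times q}$. The residual matrix is

$$R_j=[r_{j,1},\dots,r_{j,q}]=HY_j-Y_j\Theta_j .$$

After rescaling the vectors $A^{1/2}z_{j,a}$, a cycle is described by

$$\mathcal V_j\subseteq\mathcal V_{j+1},\qquad r_{j,a}\perp\mathcal V_j,\qquad d_{j,a}\in\mathcal V_{j+1},\qquad \|d_{j,a}-Br_{j,a}\|_{B^{-1}}\le\eta_j\|r_{j,a}\|_B.\tag{1.3}$$

We assume that $g:=\mu_q-\mu_{q+1}>0$ and define

$$\varepsilon_j=\sum_{a=1}^q(\mu_a-\theta_{j,a}),\qquad \Delta_j=\frac{\varepsilon_j}{g-\varepsilon_j},\qquad \kappa=\kappa_P\,\frac{\mu_q-\mu_n}{\mu_q-\mu_{q+1}} .\tag{1.4}$$

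By the Courant–Fischer principles, $\theta_{j,a}\le\theta_{j+1,a}\le\mu_a$. Hence the trace errors $\varepsilon_j$ are nonnegative and nonincreasing. We use $\Delta_j$ only if $\varepsilon_j<g$. For $q=1$ it is the familiar ratio $(\mu_1-\theta)/(\theta-\mu_2)$.

### 1.3. Aim and overview

We show that, for $\varepsilon_0<g$, the nonlinear block iteration (1.3) has the same convergence curves, up to scaling and limits, as CG for one linear system with condition number at most $\kappa$. Section 2 reviews earlier estimates and defines CG curves. Section 3 states and proves the new results. Section 4 evaluates the bounds for a model problem.

## 2. Known estimates for eigensolvers and for conjugate gradients

Let $T_k$ be the Chebyshev polynomial of degree $k$, and put

$$\sigma_k(\kappa)=T_k^{-2}\Big(\frac{\kappa+1}{\kappa-1}\Big)\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k},\qquad\kappa>1 .$$

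Two sharp estimates for single-vector iterations can be written in a common form.

**Theorem 2.1** ([15] for $\kappa_P=1$, [13] for $k=1$). *Let $q=1$, $\dim\mathcal V_0=1$, $\eta_j=0$ and $\theta_{0,1}\in(\mu_{i+1},\mu_i)$. Let $\kappa_i=\kappa_P(\mu_i-\mu_n)/(\mu_i-\mu_{i+1})>1$. If $\kappa_P=1$ or $k=1$, then*

$$\frac{\mu_i-\theta_{k,1}}{\theta_{k,1}-\mu_{i+1}}\le\sigma_k(\kappa_i)\,\frac{\mu_i-\theta_{0,1}}{\theta_{0,1}-\mu_{i+1}} .$$

The case $\kappa_P=1$, $i=1$ goes back to Knyazev [8]. The proofs for $\kappa_P=1$ insert a polynomial in $H$. This is not possible for a general preconditioner, because the operators $B(H-\theta_{j,a}I)$ do not commute.

### 2.1. Comparison with further work

Sharp and cluster robust estimates for block iterations with general preconditioners are known for gradient steps [14, 18, 21]. They do not show any gain from keeping a larger subspace.

The closest results on acceleration are due to Ovtchinnikov, for the single-vector Davidson method [17] and for block CG eigensolvers [19], and to Golub and Ye [6] for Krylov subspaces with a frozen shift. These results are essentially asymptotic, that is, they take effect as the error tends to zero. Accelerated rates near the solution have also been proved for specially designed momentum methods [2, 20]. The exactly preconditioned case is studied in [12], and a one-step analysis of inexact solves is given by Jia and Li [7].

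We know of no earlier non-asymptotic estimate with the factor $\sigma_k(\kappa)$ for general $k$, $q$ and $\kappa_P$.

### 2.2. Conjugate gradient curves

**Definition 2.2.** A sequence $E_0,\dots,E_k$ is a *CG curve for $(\kappa;\eta_0,\dots,\eta_{k-1})$* if $E_j=e_j^TSe_j$, where

- $S$ is symmetric with spectrum in $[1,\kappa]$,
- $e_j$ minimizes $e^TSe$ on $e_0+\operatorname{span}\{p_0,\dots,p_{j-1}\}$,
- the directions satisfy $\|p_j-Se_j\|\le\eta_j\|Se_j\|$.

This is the flexible CG method without truncation [16]. If all $\eta_j$ vanish, it is the ordinary CG method. In that case the following classical result holds; see Greenbaum [22] for the sharpness.

**Theorem 2.3.** *For $\kappa>1$, every CG curve for $(\kappa;0,\dots,0)$ satisfies $E_k\le\sigma_k(\kappa)E_0$. For each $k$ and $\kappa$, equality holds for some $S$ of order $k+1$ and some $e_0\ne0$.*

## 3. The new estimates for the block Davidson iteration

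**Theorem 3.1.** *Let $\mu_q>\mu_{q+1}$, and consider a cycle (1.3) of $k\ge1$ steps with the quantities (1.4).*

*(i) Equivalence with CG: If $\varepsilon_0<g$ and $\varepsilon_k>0$, then $\Delta_0,\dots,\Delta_k$ is a CG curve for $(\kappa;\eta_0,\dots,\eta_{k-1})$.*

*Conversely, prescribe $q$, $\kappa_P$, the values $\mu_1,\dots,\mu_{q+1}$ and the smallest eigenvalue. Let $E_0,\dots,E_k>0$ be any CG curve for the resulting $\kappa$ and given tolerances. Then there are matrices $H$, $B$ of suitable order with these data, and cycles with these tolerances depending on a parameter $s$, such that $\Delta_j/s^2\to E_j$ for all $j$ as $s\to0$.*

*(ii) Ritz value estimate: If $\varepsilon_0<g$, $\kappa>1$ and all $\eta_j=0$, then*

$$\Delta_k\le T_k^{-2}\Big(\frac{\kappa+1}{\kappa-1}\Big)\,\Delta_0.\tag{3.1}$$

*For no choice of $k$, $q$, $\kappa_P$, $\mu_1,\dots,\mu_{q+1}$ and $\mu_n$ can this factor be replaced by a smaller one that is valid in all dimensions.*

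*(iii) Ritz vector estimate: If $\varepsilon_j<g$, then the principal angles $\varphi_{j,a}$ between $\operatorname{span}Y_j$ and $\operatorname{span}\{u_1,\dots,u_q\}$ satisfy $\sum_a\tan^2\varphi_{j,a}\le\Delta_j$.*

*(iv) Acceleration from a larger set of initial subspaces: If $\theta_{0,q}>\mu_{q+1}$ and all $\eta_j\le\eta<1$, then*

$$\varepsilon_k\le\Big(1+\frac{k^2}{\kappa_0(1+\tau\sqrt k)^2}\Big)^{-1}\varepsilon_0,\qquad \kappa_0=\kappa_P\frac{\theta_{0,q}-\mu_n}{\theta_{0,q}-\mu_{q+1}},\quad \tau=\frac{\eta}{\sqrt{1-\eta^2}} .\tag{3.2}$$

*Remark.* The condition $\varepsilon_0<g$ implies $\theta_{0,q}>\mu_{q+1}$. Neither threshold can be relaxed, since the iteration can stagnate at $\mathcal V_0=\operatorname{span}\{u_1,\dots,u_{q-1},u_{q+1}\}$, where both inequalities become equalities. For $q=1$, estimate (3.1) removes the restriction "$\kappa_P=1$ or $k=1$" from Theorem 2.1 on the interval $(\mu_2,\mu_1)$.

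The proof is given in Sections 3.1–3.4. It draws on several earlier ideas. Passing from a subspace to its vector of minors is a classical device for subspace iterations. Describing an iteration by a Gram matrix is the viewpoint of performance estimation [5]. In (iv), we sum orthogonal gradients as in Nemirovski and Yudin [11], using an identity related to the weak quasi-convexity in [1].

All residuals and all quantities in Theorem 3.1 are invariant under orthogonal changes of basis and under shifts of $H$. In Sections 3.1, 3.2 and 3.4 we therefore assume

$$H=\operatorname{diag}(\mu_1,\dots,\mu_n),\qquad\mu_n=0 .$$

### 3.1. Two determinant identities and proof of (iii)

For a set $J\subseteq\{1,\dots,n\}$ with $q$ elements, let $m_j(J)$ be the minor of $Y_j$ with the rows $J$. Put

$$\pi(J)=\prod_{\nu\in J}\mu_\nu,\qquad \delta(J)=\sum_{a=1}^q\mu_a-\sum_{\nu\in J}\mu_\nu .$$

For $J_0=\{1,\dots,q\}$ we write $m_j=m_j(J_0)$ and $\pi_0=\pi(J_0)>0$. Note that $\delta(J_0)=0$.

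If $J\ne J_0$, then the $a$th smallest index in $J$ is at least $a$, and the largest index is at least $q+1$. Therefore

$$\delta(J)\ge g,\qquad \beta\le\pi_0-\pi(J)\le\beta\,\frac{\mu_q}{g}\qquad(J\neq J_0),\qquad\text{where }\beta:=\frac{\pi_0\,g}{\mu_q}.\tag{3.3}$$

Next, delete column $a$ from $H^{1/2}Y_j$. Let $w_{j,a}$ be $(-1)^a$ times the vector of all minors of order $q-1$ of the remaining matrix, with the empty minor equal to $1$. By the Cauchy–Binet formula, $w_{i,a}^Tw_{j,b}$ is the $(a,b)$ cofactor of $Y_i^THY_j$. Since $Y_j^THY_j$ is diagonal, the vectors $w_{j,1},\dots,w_{j,q}$ are mutually orthogonal.

We merge the $q$ residuals of one step into a single vector, and do the same for the directions:

$$\hat r_j=\sum_{a=1}^q r_{j,a}\otimes w_{j,a},\qquad \hat d_j=\sum_{a=1}^q d_{j,a}\otimes w_{j,a}.$$

Let $\hat B=B\otimes I$. The orthogonality of the $w_{j,a}$ and (1.3) give

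$$\|\hat d_j-\hat B\hat r_j\|_{\hat B^{-1}}\le\eta_j\|\hat r_j\|_{\hat B},\qquad \hat d_i^{\,T}\hat r_j=0\quad(i<j).\tag{3.4}$$

**Lemma 3.2.** *For $0\le i\le j\le k$,*

$$\sum_{J\ne J_0}\big(\delta(J)-\varepsilon_j\big)\,m_i(J)m_j(J)=\varepsilon_j\,m_im_j,\tag{3.5}$$

$$\sum_{J\ne J_0}\big(\pi_0-\pi(J)\big)\big(\delta(J)-\varepsilon_j\big)\,m_i(J)m_j(J)=\hat r_i^{\,T}\hat r_j.\tag{3.6}$$

*Proof.* The columns of $Y_i$ belong to $\mathcal V_j$, so $Y_i^TR_j=0$. Hence $Y_i^THR_j=R_i^TR_j$. With $N_l=Y_i^TH^lY_j$ we obtain

$$N_1=N_0\Theta_j,\qquad N_2=N_1\Theta_j+R_i^TR_j .$$

For $l=0,1$, the Cauchy–Binet formula shows that

$$\det(N_l+tN_{l+1})=\sum_J m_i(J)m_j(J)\,\pi(J)^l\prod_{\nu\in J}(1+t\mu_\nu),$$

where $\pi(J)^0=1$. We differentiate at $t=0$.

On the left, the derivative is the sum of the entries of $N_{l+1}$, each multiplied by the corresponding cofactor of $N_l$. This holds for singular $N_l$ as well. The term $N_l\Theta_j$ contributes $\det N_l\cdot\operatorname{tr}\Theta_j$. For $l=1$, the term $R_i^TR_j$ contributes

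$$\sum_{a,b}(w_{i,a}^Tw_{j,b})(r_{i,a}^Tr_{j,b})=\hat r_i^{\,T}\hat r_j .$$

Now expand $\det N_l$ by the formula above at $t=0$, and use $\sum_{\nu\in J}\mu_\nu-\operatorname{tr}\Theta_j=\varepsilon_j-\delta(J)$. This gives

$$\sum_J\big(\varepsilon_j-\delta(J)\big)m_i(J)m_j(J)=0,\qquad \sum_J\pi(J)\big(\varepsilon_j-\delta(J)\big)m_i(J)m_j(J)=\hat r_i^{\,T}\hat r_j .$$

The first equation is (3.5). Subtracting $\pi_0$ times the first equation from the second gives (3.6). ∎

*Proof of (iii).* We have $\sum_Jm_j(J)^2=\det Y_j^TY_j=1$. Thus (3.5) with $i=j$ and (3.3) imply

$$(g-\varepsilon_j)(1-m_j^2)\le\varepsilon_jm_j^2 .$$

In particular, $m_j\ne0$. Since $m_j^2=\prod_a\cos^2\varphi_{j,a}$, it follows that

$$\sum_a\tan^2\varphi_{j,a}\le\prod_a(1+\tan^2\varphi_{j,a})-1=m_j^{-2}-1\le\Delta_j .\qquad∎$$

### 3.2. Construction of the linear system

We first characterize CG curves by Gram matrices. We write $i\vee j=\max(i,j)$.

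**Lemma 3.3.** *Let $E_0,\dots,E_k>0$ and $K=(E_{i\vee j})_{i,j=0}^k$. The sequence is a CG curve for $(\kappa;\eta_0,\dots,\eta_{k-1})$ if and only if a Euclidean space contains vectors $s_0,\dots,s_k$ and $t_0,\dots,t_{k-1}$ such that*

*(a) the matrix $G=(s_i^Ts_j)$ satisfies $K\preceq G\preceq\kappa K$,*

*(b) $\|t_j-s_j\|\le\eta_j\|s_j\|$ for $j<k$,*

*(c) $t_i^Ts_j=0$ for $i<j$.*

*Proof.* For a CG curve, take $s_j=Se_j$ and $t_j=p_j$. The Galerkin conditions give (c) and $e_i^TSe_j=E_{i\vee j}$. Then (a) follows from $S\preceq S^2\preceq\kappa S$, and (b) holds by definition.

Conversely, assume (a)–(c). By (a), all $s_j$ are nonzero, and by (b), $t_j^Ts_j>0$. Together with (c), this shows that $s_0,\dots,s_k$ are linearly independent. Hence $G$ is positive definite, and so is $K\succeq G/\kappa$.

On $\mathcal S=\operatorname{span}\{s_0,\dots,s_k\}$ define a symmetric operator $S$ by $s_i^TS^{-1}s_j=K_{ij}$. By (a), its spectrum lies in $[1,\kappa]$. Put $e_j=S^{-1}s_j$, so that $e_j^TSe_j=E_j$. Let $p_j$ be the orthogonal projection of $t_j$ onto $\mathcal S$. Then (b) and (c) hold with $p_j$ in place of $t_j$.

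The matrix $(p_i^Ts_j)_{i,j<k}$ is triangular with positive diagonal. Hence $\mathcal P_j=\operatorname{span}\{p_0,\dots,p_{j-1}\}$ has dimension $j$, and it is the orthogonal complement of $\operatorname{span}\{s_j,\dots,s_k\}$ in $\mathcal S$. For $l\ge j$ we have

$$s_l^T(e_j-e_0)=K_{lj}-K_{l0}=0 .$$

Thus $e_j\in e_0+\mathcal P_j$ and $Se_j\perp\mathcal P_j$. So $e_j$ is the minimizer required in Definition 2.2. ∎

*Proof of the first part of (i).* The numbers $\omega_j=1/(g-\varepsilon_j)$ are positive and nonincreasing. Put $\omega_{k+1}=0$. Let $\chi_j\in\mathbb R^{k+1}$ have the entries $\sqrt{\omega_l-\omega_{l+1}}$ for $j\le l\le k$ and zeros for $l<j$. Then

$$\chi_i^T\chi_j=\omega_{i\vee j}.$$

Recall that $m_j\ne0$. For $J\ne J_0$, define the matrix $K^J$ by

$$K^J_{ij}=\frac{\delta(J)-\varepsilon_{i\vee j}}{g-\varepsilon_{i\vee j}}\cdot\frac{m_i(J)m_j(J)}{m_im_j}=\Big(1+\big(\delta(J)-g\big)\chi_i^T\chi_j\Big)\frac{m_i(J)}{m_i}\,\frac{m_j(J)}{m_j}.$$

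Since $\delta(J)\ge g$, the last expression shows that $K^J$ is positive semidefinite.

Multiply (3.5) and (3.6) by $\omega_j/(m_im_j)$, and use symmetry for $i>j$. This yields

$$\sum_{J\ne J_0}K^J=(\Delta_{i\vee j})=:K,\qquad \sum_{J\ne J_0}\big(\pi_0-\pi(J)\big)K^J=\Big(\frac{(\hat r_i\otimes\chi_i)^T(\hat r_j\otimes\chi_j)}{m_im_j}\Big)=:F .$$

By (3.3),

$$K\preceq F/\beta\preceq(\mu_q/g)\,K.\tag{3.7}$$

Now set

$$s_j=\frac{(\hat B^{1/2}\hat r_j)\otimes\chi_j}{\sqrt\beta\,m_j},\qquad t_j=\frac{(\hat B^{-1/2}\hat d_j)\otimes\chi_j}{\sqrt\beta\,m_j}.$$

Since $I\preceq\hat B\preceq\kappa_PI$, the Gram matrix $G$ of the $s_j$ satisfies $F/\beta\preceq G\preceq\kappa_PF/\beta$. With (3.7) and $\kappa=\kappa_P\mu_q/g$, this is condition (a) of Lemma 3.3. Conditions (b) and (c) follow from (3.4). Hence $\Delta_0,\dots,\Delta_k$ is a CG curve. ∎

The conditions of Lemma 3.3 are linear matrix inequalities and linear constraints in the $E_j$ and the Gram matrix of the $2k+1$ vectors. Together with the converse proved next, this shows that the worst case of $\Delta_k/\Delta_0$ for arbitrary tolerances is the value of a semidefinite program. This program depends only on $\kappa$ and $\eta_0,\dots,\eta_{k-1}$.

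### 3.3. Realization of CG curves and proof of (3.1)

*Proof of the second part of (i).* Let $S$, $e_j$, $p_j$ generate the given curve. We may assume that $S$ is diagonal. Since $\kappa=\kappa_P(\mu_q-\mu_n)/g$, there are diagonal matrices $B'$ and $C$ with

$$gS=B'C,\qquad I\preceq B'\preceq\kappa_PI,\qquad gI\preceq C\preceq(\mu_q-\mu_n)I .$$

Define

$$H=\operatorname{diag}(\mu_1,\dots,\mu_q,\ \mu_qI-C,\ \mu_{q+1},\mu_n),\qquad B=\operatorname{diag}(I_q,\ B',\ 1,\kappa_P).$$

These matrices have the prescribed data. We identify the space on which $S$ acts with the middle block.

Put $v_j=B'^{1/2}e_j$ and $\tilde p_j=B'^{1/2}p_j$. Then $v_j$ minimizes $v^TCv$ on $v_0+\operatorname{span}\{\tilde p_0,\dots,\tilde p_{j-1}\}$, and the minimum is $gE_j$. The $p_j$ are linearly independent, because $p_j^TSe_j>0$ and $p_i^TSe_j=0$ for $i<j$.

Write $p_j=(I+L_j)Se_j$ with a matrix $L_j$ of rank at most one and $\|L_j\|_2\le\eta_j$. Extend $L_j$ by zero outside the middle block. We run the iteration with

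$$\mathcal V_0=\operatorname{span}\{u_1,\dots,u_{q-1},u_q+sv_0\},\qquad d_{j,a}=B^{1/2}(I+L_j)B^{1/2}r_{j,a},$$

and without additional vectors. This satisfies (1.3). The vectors $u_1,\dots,u_{q-1}$ are Ritz vectors with zero residuals. The rest of the iteration takes place in the sum of $\operatorname{span}\{u_q\}$ and the middle block. There $\bar C=\mu_qI-H$ equals $\operatorname{diag}(0,C)$.

We prove by induction that, as $s\to0$ and with a suitable sign of the Ritz vector,

$$\varepsilon_j/s^2\to gE_j,\qquad d_{j,q}/s\to-g\tilde p_j\quad(j<k).\tag{3.8}$$

Assume (3.8) for all indices below $j$. Then the matrix $D_s=-[d_{0,q},\dots,d_{j-1,q}]/(gs)$ tends to $D=[\tilde p_0,\dots,\tilde p_{j-1}]$. For $j=0$ both matrices are empty. Since $\varepsilon_j\le\varepsilon_0=O(s^2)$, we get

$$D_s^T(\bar C-\varepsilon_jI)D_s\to D^TCD\succ0 .$$

For small $s$, the $q$th Ritz vector therefore does not lie in the range of $D_s$. It is a multiple of $y=u_q+s(v_0+D_s\xi)$, and the Galerkin conditions read

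$$D_s^T(\bar C-\varepsilon_jI)(v_0+D_s\xi)=\frac{\varepsilon_j}{s}D_s^Tu_q\to0 .$$

Hence $v_0+D_s\xi\to v_j$ and $\|y\|\to1$. It follows that

$$\frac{\varepsilon_j}{s^2}=\frac{y^T\bar Cy}{s^2\,y^Ty}\to gE_j,\qquad \frac{r_{j,q}}{s}=\frac{(\varepsilon_jI-\bar C)y}{s\|y\|}\to-Cv_j .$$

Since $B'^{1/2}Cv_j=gSe_j$, this proves (3.8). In particular, $\Delta_j/s^2\to E_j$. ∎

*Proof of (ii).* If $\varepsilon_k=0$, then (3.1) is trivial. Otherwise it follows from the first part of (i) and Theorem 2.3. Applying the second part of (i) to the extremal curve of Theorem 2.3 gives cycles with $\Delta_k/\Delta_0\to\sigma_k(\kappa)$. ∎

### 3.4. Analysis of the estimate (3.2)

We may assume $\varepsilon_k>0$. Let

$$U=[u_1,\dots,u_q],\quad \Lambda=\operatorname{diag}(\mu_1,\dots,\mu_q),\quad \Omega=(\Lambda-\mu_{q+1}I)^{1/2},\quad U_j=U^TY_j .$$

For matrices $Z$ with $n$ rows we use the norm $|Z|^2=\operatorname{tr}Z^TB^{-1}Z$.

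*Step 1: One test matrix represents all errors.* From $H-\mu_{q+1}I\preceq U\Omega^2U^T$ we obtain

$$U_j^T\Omega^2U_j\succeq\Theta_j-\mu_{q+1}I\succ0.\tag{3.9}$$

Thus $C_j=(\Omega U_j)^{-1}$ exists, and $C_jC_j^T\preceq(\Theta_j-\mu_{q+1}I)^{-1}$.

Put $X=(I-Y_0Y_0^T)U\Omega$. Since $B\succeq I$, (3.9) gives

$$|X|^2\le\operatorname{tr}\Omega^2-\operatorname{tr}U_0^T\Omega^2U_0\le\varepsilon_0 .$$

Moreover, $Y_0^TR_j=0$ and $U^TR_j=\Lambda U_j-U_j\Theta_j$. Therefore

$$\operatorname{tr}(X^TR_jC_j)=\operatorname{tr}\big(\Omega(\Lambda-U_j\Theta_jU_j^{-1})\Omega^{-1}\big)=\varepsilon_j.\tag{3.10}$$

*Step 2: The preconditioned residuals are nearly orthogonal.* For $j<k$, split $Br_{j,a}=v_{j,a}+f_{j,a}$, where $v_{j,a}$ is the $B^{-1}$-orthogonal projection of $Br_{j,a}$ onto $\mathcal V_{j+1}$. By (1.3), $v_{j,a}$ is $B^{-1}$-orthogonal to $\mathcal V_j$. Also $\|f_{j,a}\|_{B^{-1}}\le\eta\|Br_{j,a}\|_{B^{-1}}$, so that

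$$\|f_{j,a}\|_{B^{-1}}\le\tau\|v_{j,a}\|_{B^{-1}} .$$

Let $V_j$ and $F_j$ be the matrices with these columns, and put

$$\alpha_j^2=\sum_a\frac{\|v_{j,a}\|_{B^{-1}}^2}{\theta_{j,a}-\mu_{q+1}} .$$

The bound on $C_jC_j^T$ gives $|V_jC_j|\le\alpha_j$ and $|F_jC_j|\le\tau\alpha_j$. The matrices $V_jC_j$ are mutually orthogonal with respect to $|\cdot|$. Dividing (3.10) by $\varepsilon_j$ and summing over $j<k$, we obtain

$$k\le|X|\,\Big|\sum_{j<k}\frac{BR_jC_j}{\varepsilon_j}\Big|\le\sqrt{\varepsilon_0}\,\big(1+\tau\sqrt k\big)\Big(\sum_{j<k}\frac{\alpha_j^2}{\varepsilon_j^2}\Big)^{1/2}.\tag{3.11}$$

*Step 3: Each step reduces the trace error.* Let $\tilde r_{j,a}$ be the Euclidean projection of $r_{j,a}$ onto $\mathcal V_{j+1}$. Then

$$\|v_{j,a}\|^2_{B^{-1}}=v_{j,a}^T\tilde r_{j,a}\le\sqrt{\kappa_P}\,\|v_{j,a}\|_{B^{-1}}\|\tilde r_{j,a}\| .$$

Let $\tilde H\succeq0$ be the compression of $H$ to $\mathcal V_{j+1}$. The matrix $Z=\tilde H^{1/2}Y_j\Theta_j^{-1/2}$ has orthonormal columns in $\mathcal V_{j+1}$. Ky Fan's maximum principle yields

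$$\operatorname{tr}\Theta_{j+1}\ge\operatorname{tr}Z^T\tilde HZ=\operatorname{tr}\Theta_j+\sum_a\frac{\|\tilde r_{j,a}\|^2}{\theta_{j,a}} .$$

The function $\theta/(\theta-\mu_{q+1})$ is nonincreasing for $\theta>\mu_{q+1}$, and $\theta_{j,a}\ge\theta_{0,q}$. Hence $\alpha_j^2\le\kappa_0(\varepsilon_j-\varepsilon_{j+1})$, and

$$\sum_{j<k}\frac{\alpha_j^2}{\varepsilon_j^2}\le\kappa_0\sum_{j<k}\frac{\varepsilon_j-\varepsilon_{j+1}}{\varepsilon_j\varepsilon_{j+1}}=\kappa_0\Big(\frac1{\varepsilon_k}-\frac1{\varepsilon_0}\Big).$$

Inserting this into (3.11) gives $k^2\le\kappa_0(1+\tau\sqrt k)^2(\varepsilon_0/\varepsilon_k-1)$, which is (3.2). ∎

### 3.5. Restatement for restarted iterations and the problem $Ax=\lambda Mx$

**Theorem 3.4.** *Let $\lambda_q<\lambda_{q+1}$. Apply the iteration (1.2) to (1.1), with a restart after every $k$ steps. Let $\rho_1\le\dots\le\rho_q$ denote the current Ritz values, and put*

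$$\varepsilon=\sum_{a=1}^q\Big(\frac1{\lambda_a}-\frac1{\rho_a}\Big),\qquad g=\frac1{\lambda_q}-\frac1{\lambda_{q+1}},\qquad \kappa=\kappa_P\frac{\lambda_{q+1}(\lambda_n-\lambda_q)}{\lambda_n(\lambda_{q+1}-\lambda_q)} .$$

*(i) Suppose that all tolerances vanish, $\kappa>1$, and the initial error satisfies $\varepsilon^{(0)}<g$. Then after $\ell$ cycles*

$$\frac{\varepsilon^{(\ell)}}{g-\varepsilon^{(\ell)}}\le T_k^{-2\ell}\Big(\frac{\kappa+1}{\kappa-1}\Big)\frac{\varepsilon^{(0)}}{g-\varepsilon^{(0)}} .$$

*The right-hand side also bounds the sum of the squared tangents of the $A$-angles between the Ritz subspace and the wanted eigenspace.*

*(ii) Suppose that all tolerances are at most $\eta<1$ and that initially $\rho_q^{(0)}<\lambda_{q+1}$. Put*

$$\kappa_0=\kappa_P\frac{\lambda_{q+1}\big(\lambda_n-\rho_q^{(0)}\big)}{\lambda_n\big(\lambda_{q+1}-\rho_q^{(0)}\big)} .$$

*From any step on, $\varepsilon$ is at least halved within*

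$$O\Big(\sqrt{\kappa_0}+\frac{\kappa_0}{k}+\frac{\kappa_0\,\eta^2}{1-\eta^2}\Big)$$

*further steps. The implied constant is absolute.*

*Proof.* A restart does not increase any $\rho_a$. So (i) follows from Theorem 3.1 (ii) and (iii).

For (ii), note that consecutive steps within a cycle again form a cycle, and that (3.2) remains valid with the initial $\kappa_0\ge1$. Let $k_*=\lceil2\sqrt{\kappa_0}+\kappa_0\tau^2\rceil$. Then

$$\sqrt{\kappa_0}\,\big(1+\tau\sqrt{k_*}\big)\le\sqrt{\kappa_0}+\tfrac12(\kappa_0\tau^2+k_*)\le k_* .$$

By (3.2), any $k_*$ steps within one cycle halve $\varepsilon$. If $k\ge k_*$, then every $2k_*$ consecutive steps contain such a run.

If $k<k_*$, each cycle divides $\varepsilon$ by at least $1+\zeta$, where $\zeta=k^2/(2\kappa_0(1+\tau^2k))$. Hence $\lceil1/\zeta\rceil$ complete cycles suffice. They are finished within $2k+2\kappa_0/k+2\kappa_0\tau^2$ steps. ∎

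Part (ii) shows that the region $\varepsilon<g$ of the sharp estimate is reached at an accelerated rate. It also shows that inner tolerances of order $\min(k,\sqrt{\kappa_0})^{-1/2}$ do not change the order of the step bound.

## 4. Numerical illustration of the bounds

The following numbers are evaluations of (3.1), not measured errors.

The Dirichlet Laplacian on $[0,\pi]^3$ has the eigenvalues $3,6,6,6,9,9,9,11,11,11,12,\dots$ We take $q=10$, so that the wanted part of the spectrum contains three triple eigenvalues. We assume a preconditioner with $\|I-PA\|_A\le1/2$, which gives $\kappa_P\le3$. Using the operator eigenvalues as limit values for fine meshes, we obtain

$$\kappa\le\kappa_P\frac{\lambda_{11}}{\lambda_{11}-\lambda_{10}}\le36 .$$

Table 1 compares the sharp factor for one cycle with the $k$-fold application of the steepest descent factor.

| $k$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
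| $\sigma_1(36)^k$ | 0.895 | 0.801 | 0.574 | 0.329 | 0.108 |
| $\sigma_k(36)$ | 0.895 | 0.656 | 0.129 | $4.77\cdot10^{-3}$ | $5.71\cdot10^{-6}$ |

*Table 1. Guaranteed reduction of $\Delta$ after $k$ block steps with a fixed preconditioner, provided that $\varepsilon_0<g$.*

## 5. Conclusion

Once the trace error is below the spectral gap, the block Davidson iteration follows a convergence curve of CG for a single linear system. With a fixed preconditioner, the sharp Chebyshev factor therefore holds for every block size and every cycle length, without higher order terms. Acceleration with a weaker constant holds as soon as the $q$th Ritz value is below $\lambda_{q+1}$.

The results have the following limits. They say nothing while $\rho_q\ge\lambda_{q+1}$, whereas Theorem 2.1 covers all spectral intervals in its two special cases. Sharpness is proved for one cycle, not for a sequence of cycles. All wanted Ritz values share one factor, so the faster convergence of those far from $\lambda_{q+1}$ is not resolved. Finally, the proofs need nested subspaces within a cycle, and so they do not give the Chebyshev rate for short recurrences such as LOBPCG.
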